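# WHEN IS ONE CONSTRAINED BINOMIAL PROPORTION EASIER TO ESTIMATE THAN ANOTHER?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Problems of estimating a binomial proportion constrained to an interval are compared after each interval is mapped onto $[0,1]$. One problem is called easier than another if it can match each risk function of the other at every parameter value. Under quadratic loss, a problem with at least as many trials is easier if and only if its unbiased estimator has no larger variance at the two endpoints. For every sample size and interval, we also determine exactly which bounded normal mean problems are easier, and which are harder, under this loss. As consequences, the minimax risk on $[a,1-a]$ is within relative error $(1-2a)^2$ of a normal minimax risk for every sample size, and the worst ratio of linear minimax risk to minimax risk equals its Poisson counterpart and exceeds 1.4. For equal sample sizes, a criterion is also given for power losses.

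*AMS subject classifications:* 62B15, 62C20, 62F30.

*Keywords and phrases:* comparison of experiments, binomial distribution, constrained parameter space, bounded normal mean, linear minimax estimation, randomized response.

## 1. INTRODUCTION

Bounds on a parameter seldom lead to a minimax problem that can be solved in closed form. Exact solutions are mostly confined to short intervals, and the other cases are computed one at a time or replaced by a limit. Neither approach tells us (i) whether one constrained problem is harder than another, or (ii) on which side of its limit a given problem lies. Blackwell's order [4] addresses such questions, but it requires superiority for all loss functions and fails in several of the cases of interest here.

We consider a $Bi(n,\theta)$ observation with $\theta\in[a,b]$, the problem studied by Marchand and MacGibbon [15]. In their two examples, $\theta=a+(b-a)\pi$ for an underlying proportion $\pi\in[0,1]$. Warner's [18] randomized response model gives the interval $[a,1-a]$, and a series system with one known reliability gives $[0,b]$. Their Theorem 3.5 has a curious feature. The function that yields the linear minimax risk for short intervals, once divided by $(b-a)^2$, depends on the triplet $(n,a,b)$ through only two constants. For instance, the Warner designs
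$$(3,\tfrac14,\tfrac34),\qquad (8,\tfrac13,\tfrac23),\qquad (24,\tfrac25,\tfrac35)\tag{1.1}$$
all have linear minimax risk $1/8$ for $\pi$. Can such designs be ranked when all estimators are allowed? We show that they can, estimator by estimator.

The bounded normal mean was studied by Casella and Strawderman [7] and Bickel [3], and the Poisson mean by Johnstone and MacGibbon [10]. Braess and Dette [5] found the first-order binomial minimax risk. Brown, Carter, Low and Zhang [6] bounded the Hellinger error in converting a binomial observation into a normal one, whereas our comparisons carry no error term. Low [13] used $\chi^2$ distances for lower bounds on minimax risks.

Two other lines of work are closer to ours. For equal sample sizes, the sufficiency of our quadratic criterion can be deduced from the "less noisy" order of Körner and Marton [11], using its $\chi^2$ characterization and its stability under products (see Makur and Polyanskiy [14]). That stability is proved by replacing one observation at a time, a device we also use. It does not compare different sample sizes. Kunisky [12] showed, for tests of a simple null hypothesis, that norms of likelihood ratios are monotone in the leading coefficient of a quadratic variance function. The same coefficient is at work in Theorem 2.3 below.

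We now state the problem precisely. Let $X\sim Bi(n,\theta)$ with $0\le a\le\theta\le b\le1$, and put $\ell=b-a>0$ and $V(\theta)=\theta(1-\theta)$. The unbiased estimator of $\pi=(\theta-a)/\ell$ is $Z=(X/n-a)/\ell$. Its variance is
$$v(\pi)=(1-\pi)v_0+\pi v_1+\frac{\pi(1-\pi)}{n},\qquad v_0=\frac{V(a)}{n\ell^2},\quad v_1=\frac{V(b)}{n\ell^2}.\tag{1.2}$$
The two constants in [15] are $K_1=(v_1-v_0)^2$ and $K_2=2(v_0+v_1)$.

We say that a problem $\mathcal E$ is *easier* than a problem $\mathcal E'$, and write $\mathcal E\succeq\mathcal E'$, if for every estimator $\delta'$ in $\mathcal E'$ there is an estimator $\delta$ in $\mathcal E$ with
$$E_\pi(\delta-\pi)^2\le E'_\pi(\delta'-\pi)^2\quad\text{for all }\pi\in[0,1].\tag{1.3}$$
This orders all Bayes risks, all Gamma-minimax risks, and the minimax risks over every subset. We write $\mathcal E\succeq^*\mathcal E'$ if the same holds for every continuous estimand $g(\pi)$. The minimax and linear minimax risks for $\pi$ are denoted $\rho$ and $\rho_L$. Since our losses are convex, only nonrandomized rules are considered.

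Section 2 determines $\succeq^*$ for all pairs of triplets, and $\succeq$ whenever the first has at least as many trials. It also treats power losses for equal sample sizes. Section 3 compares each triplet with the bounded normal mean problems, in both directions and with the best constants. Section 4 applies the results to linear rules, and Section 5 discusses what remains open. The technical proofs are collected in the Appendix.

## 2. SOME EXACT COMPARISONS

### *2.1 Binomial, Poisson and Normal Problems*

Given $n$, every pair $v_0,v_1\ge0$ comes from exactly one interval. Indeed $nv(\pi)$ factors uniquely as $(\pi+\alpha)(\beta-\pi)$ with $\alpha\ge0$ and $\beta\ge1$, and then $\theta=(\pi+\alpha)/(\alpha+\beta)$. We may therefore denote the triplet $(n,a,b)$ by $\mathcal E(n,v_0,v_1)$.

For $(v_0,v_1)\ne(0,0)$ we also allow $n=\infty$, dropping the last term of $v$ in (1.2).

- If $v_0=v_1$, the observation is $Z\sim N(\pi,v_0)$.
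- If $h=v_1-v_0\neq0$, it is $Z=hN-v_0/h$, where $N$ is Poisson with mean $v(\pi)/h^2$.

In every case $Z$ is complete, with mean $\pi$ and variance $v(\pi)$.

Fix $\mu\in(0,1)$ and let $L_\pi=dP_\pi/dP_\mu$. Direct calculation in the three families gives
$$E_\mu(L_{\pi_1}L_{\pi_2})=F_n\Big(\frac{(\pi_1-\mu)(\pi_2-\mu)}{v(\mu)}\Big),\qquad F_n(z)=\Big(1+\frac zn\Big)^n,\quad F_\infty(z)=e^z.\tag{2.1}$$
In particular, the $\chi^2$ divergence of $P_\pi$ from $P_\mu$ is
$$\chi^2(\pi,\mu)=F_n\{(\pi-\mu)^2/v(\mu)\}-1 .$$
Put $c_k(n)=F_n^{(k)}(0)=\prod_{j=0}^{k-1}(1-j/n)$.

We need two lemmas, proved in Sections 6.1 and 6.2. The first is classical (Abbey and David [1], Morris [16]).

**LEMMA 2.1.** Let $f$ be a polynomial of degree $d\le n$. Its unbiased estimator $U_f$ is a polynomial in $Z$, and
$$\operatorname{Var}_\pi U_f=\sum_{k=1}^{d}\frac{v(\pi)^k f^{(k)}(\pi)^2}{k!\,c_k(n)},\qquad 0\le\pi\le1.\tag{2.2}$$

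**LEMMA 2.2.** Let $n,n'\le\infty$ and $\mu\in(0,1)$.

(a) Suppose that every estimator of $g(\pi)$ in $\mathcal E'$ is matched in quadratic risk by one in $\mathcal E$. Let $T'$ be a statistic in $\mathcal E'$ with finite second moments. Then there is a statistic $T$ in $\mathcal E$ with $E_\mu T^2\le E'_\mu T'^2$ and
$$\{g(\pi)-g(\mu)\}\{E_\pi T-E'_\pi T'\}\ge0\quad\text{for all }\pi.$$

(b) If $\mathcal E\succeq\mathcal E'$, then $\chi^2(\pi,\mu)\ge\chi'^2(\pi,\mu)$ for all $\pi$. Consequently $v\le v'$ on $[0,1]$.

### *2.2 Quadratic Loss*

**THEOREM 2.3.** Let $\mathcal E=\mathcal E(n,v_0,v_1)$ and $\mathcal E'=\mathcal E(n',v_0',v_1')$, with $n\le\infty$ and $n'<\infty$. Consider the conditions
$$n\ge n',\qquad v_0\le v_0',\qquad v_1\le v_1'.\tag{2.3}$$

(a) $\mathcal E\succeq^*\mathcal E'$ if and only if (2.3) holds.

(b) Suppose that $n\ge n'$, or that $v_0'v_1'=0$. Then $\mathcal E\succeq\mathcal E'$ if and only if (2.3) holds.

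**Proof.** Assume (2.3), and let $\delta'$ be any estimator in $\mathcal E'$. Its mean $f(\pi)$ is a polynomial of degree at most $n'$, and $\delta'=U'_f$ by completeness. We have $v\le v'$ by (1.2), and $c_k(n)\ge c_k(n')>0$ for $k\le n'$. By (2.2), $\delta=U_f$ has the same mean as $\delta'$ and no larger variance. It therefore matches $\delta'$ for all estimands at once.

Conversely, either order implies the two variance conditions, by Lemma 2.2(b). It remains to exclude $n<n'$.

For (a), take for $g$ a polynomial with $n'+1$ simple zeros in $(0,1)$, one of which is $\mu$. Choose $T'$ with mean $\pi^{n'}$. By Lemma 2.2(a), $E_\pi T-\pi^{n'}$ vanishes at all these zeros. If $n<n'$, it is a polynomial of degree exactly $n'$, a contradiction.

For (b), suppose that $n<n'$ and, by symmetry, that $v_0'=0$. Then $v'(\mu)=O(\mu)$, so $1+\chi'^2(1,\mu)\ge c\mu^{-n'}$ for some $c>0$ and all small $\mu$. On the other hand, $v(\mu)\ge\mu(1-\mu)/n$ gives $1+\chi^2(1,\mu)\le\mu^{-n}$. This contradicts Lemma 2.2(b). ∎

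The designs in (1.1) all have $v_0=v_1=1/4$. Each is therefore easier than the one before it. The theorem also yields the following.

**COROLLARY 2.4.** (a) For fixed $(v_0,v_1)\ne(0,0)$, the minimax risk $\rho(n,v_0,v_1)$ is nonincreasing in $n$ and tends to $\rho(\infty,v_0,v_1)$.

(b) $(n,0,b)\succeq(n',0,b')$ if and only if $n\ge n'$ and $(1-b)/(nb)\le(1-b')/(n'b')$.

(c) For $0<t\le1-b$, $(n,a,b)\succeq(n,a+t,b+t)$ if and only if $2b+t\le1$.

**Proof.** The convergence in (a) is shown in Section 6.3. The rest is read from (2.3), using $V(b+t)-V(b)=t(1-2b-t)$ for (c). ∎

**REMARK 2.5.** The comparisons with $n=\infty$, and those in (c), do not come from Blackwell's order. If a Markov kernel carried $\mathcal E$ to $\mathcal E'$, completeness would force the unbiased estimator of $f(\pi)=P'_\pi(X'=n')$ to take values in $[0,1]$. For $n=\infty$ this estimator is a nonconstant polynomial in an unbounded variable. In (c) it is $(1+t)^Xt^{n-X}$, which exceeds 1 at $X=n$.

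### *2.3 Power Losses, Equal Sample Sizes*

Write $\succeq_p$ for the order (1.3) with the square replaced by the $p$th absolute power. For a single trial $B\in\{0,1\}$, put $W=(B-a)/\ell$, and define $W'$ likewise for $[a',b']$. The next two results are proved in Section 6.4.

**THEOREM 2.6.** For $p\ge1$, the following are equivalent:

(i) $(n,a,b)\succeq_p(n,a',b')$ for every $n$;

(ii) $(1,a,b)\succeq_p(1,a',b')$;

(iii) $E_\pi|c+W|^p\le E'_\pi|c+W'|^p$ for all real $c$ and for $\pi\in\{0,1\}$.

By Corollary 2.4(c), moving an interval to the left within $[0,1/2]$ makes the quadratic problem easier. No other power has this property on all of $[0,1/2]$. For $p>1$, let $\phi(y)=\operatorname{sgn}(y)|y|^{p-1}$ and
$$\tau_p=\inf_y\ \frac{\int_y^{y+1}\phi(u)\,du-\phi(y)}{\phi(y+1)-\phi(y)}.\tag{2.4}$$

**COROLLARY 2.7.** Let $p>1$ and $0<\tau\le1$. The relation $(n,a,b)\succeq_p(n,a+t,b+t)$ holds for all $n$ and all $0\le a<b<b+t\le\tau$ if and only if $\tau\le\tau_p$. Moreover,
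$$0<\tau_p=\tau_{p/(p-1)}\le\min\{1/p,\,1-1/p\},\qquad \tau_2=\tfrac12,\qquad \tau_4=\tfrac{3-\sqrt3}{6}.$$

The quantity $\tau_p/(1-\tau_p)$ is known in optimization as the symmetry coefficient of $|y|^p$ (Bauschke, Bolte and Teboulle [2]).

## 3. COMPARISON WITH A BOUNDED NORMAL MEAN

### *3.1 The Two Critical Variances*

Let $\mathcal N(\sigma^2)$ be the problem of observing $Y\sim N(\theta,\sigma^2)$ with $\theta\in[a,b]$. It is $\mathcal E(\infty,\sigma^2/\ell^2,\sigma^2/\ell^2)$, so Theorem 2.3 tells us when it is easier than $(n,a,b)$.

The opposite direction needs a different argument, because a binomial estimator can reproduce only polynomial mean functions. Define
$$\kappa_-=\min\{V(a),V(b)\},\qquad \kappa_+=\sup\frac{(\theta-\mu)^2}{\log\{1+(\theta-\mu)^2/V(\mu)\}},$$
where the supremum is over $\mu\in(a,b)$ and $\theta\in[a,b]$ with $\theta\neq\mu$.

**THEOREM 3.1.** For every triplet $(n,a,b)$ and every $\sigma^2>0$:

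(a) $\mathcal N(\sigma^2)\succeq(n,a,b)$ if and only if $n\sigma^2\le\kappa_-$;

(b) $(n,a,b)\succeq\mathcal N(\sigma^2)$ if and only if $n\sigma^2\ge\kappa_+$.

The key is the following bound, proved in Section 6.5.

**LEMMA 3.2.** Let $\theta$ have a prior with mean $\mu$ and variance $s$, supported in $[\mu-r,\mu+r]$ with $r>0$. If $Y\mid\theta\sim N(\theta,\omega)$, then
$$\operatorname{Var}E(\theta\mid Y)\le s^2\,\frac{e^{r^2/\omega}-1}{r^2}.$$

**Proof of Theorem 3.1.** Part (a) is a case of Theorem 2.3. If $(n,a,b)\succeq\mathcal N(\sigma^2)$, Lemma 2.2(b) gives
$$\{1+(\theta-\mu)^2/V(\mu)\}^n\ge\exp\{(\theta-\mu)^2/\sigma^2\}$$
for all $\theta$ and $\mu$. This says that $n\sigma^2\ge\kappa_+$. For the converse, assume $\omega=n\sigma^2\ge\kappa_+$. We proceed in three steps.

*One observation.* Take a prior on $[a,b]$ with mean $\mu$ and variance $s>0$, and let $r=\max\{\mu-a,b-\mu\}$. A Bernoulli trial $B$ has marginal variance $V(\mu)$ and covariance $s$ with $\theta$. Hence $\operatorname{Var}E(\theta\mid B)=s^2/V(\mu)$. Since $\omega\ge\kappa_+$, we have $e^{r^2/\omega}-1\le r^2/V(\mu)$. By Lemma 3.2, the Bayes risk based on $B$ is at most that based on one $N(\theta,\omega)$ observation. This is trivially true for $s=0$ as well.

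*Several observations.* Given $\theta$, let $B_1,\dots,B_n$ be Bernoulli and $Y_1,\dots,Y_n$ be $N(\theta,\omega)$, all independent. Apply the first step to the posterior given $B_1,\dots,B_{j-1},Y_{j+1},\dots,Y_n$. It shows that exchanging $Y_j$ for $B_j$ does not increase the Bayes risk. After $n$ exchanges, sufficiency shows that the Bayes risk in $(n,a,b)$ is at most that in $\mathcal N(\sigma^2)$, for every prior $G$.

*From priors to estimators.* Let $\delta'$ be an estimator of $\theta$ in $\mathcal N(\sigma^2)$. We may truncate it to $[a,b]$, so that its risk $R'(\theta)$ is continuous. For $\delta\in[a,b]^{n+1}$ with binomial risk $R(\theta,\delta)$, the function
$$\int\{R(\theta,\delta)-R'(\theta)\}\,dG(\theta)$$
is continuous, convex in $\delta$ and affine in $G$. Both range over compact convex sets. By the minimax theorem [17], its min-max equals its max-min, which is at most 0 by the second step. Some $\delta$ therefore has $R(\theta,\delta)\le R'(\theta)$ for all $\theta$. ∎

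**REMARK 3.3.** The function $z/\log(1+z/V)$ increases in both $z$ and $V$. For $b\le1/2$ this gives
$$\kappa_+=\ell^2/\log\{1+\ell^2/V(b)\}.$$
For $[a,b]=[0,1]$ it gives
$$\kappa_+=\max_{0<\mu<1}\frac{(1-\mu)^2}{\log(1/\mu)}=0.40726\ldots$$
Thus $n$ Bernoulli trials match every estimator of $\theta\in[0,1]$ based on a $N(\theta,\kappa_+/n)$ observation, and no smaller constant will do.

### *3.2 Some Consequences*

Let $\rho_N(m,\sigma^2)$ be the minimax risk for a normal mean bounded in absolute value by $m$.

**COROLLARY 3.4.** Let $0<a<1/2$ and $\ell=1-2a$. For every $n$,
$$\mathcal N\Big(\frac{1-\ell^2}{4n}\Big)\succeq(n,a,1-a)\succeq\mathcal N\Big(\frac{1+\ell^2}{4n}\Big).$$
The minimax risk $R_n$ for estimating $\theta\in[a,1-a]$ satisfies
$$\left|\frac{R_n}{\rho_N\{\ell/2,\,1/(4n)\}}-1\right|\le\ell^2.$$

**Proof.** Here $\kappa_-=(1-\ell^2)/4$. Use $z/\log(1+z/V)\le V+z/2$, and put $u=|\mu-1/2|$. Then
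$$\kappa_+\le\sup_u\Big\{\tfrac14-u^2+\tfrac12\big(\tfrac\ell2+u\big)^2\Big\}=\frac{1+\ell^2}{4}.$$
This proves the first claim. The second follows because $\rho_N(m,\sigma^2)/\sigma^2=\rho_N(m/\sigma,1)$ is nonincreasing in $\sigma$. ∎

The next result shows that, for the estimand $\pi$, a few accurate trials can beat any number of noisy ones. In particular, $\succeq$ and $\succeq^*$ are different orders.

**COROLLARY 3.5.** Let $w>0$. The triplet $(n,a,b)$ is easier than the Warner design $\mathcal E(n',w,w)$ for every $n'$ if and only if $w\ge\kappa_+/(n\ell^2)$.

**Proof.** Under this condition, $(n,a,b)\succeq\mathcal E(\infty,w,w)\succeq\mathcal E(n',w,w)$. Conversely, letting $n'\to\infty$ in Lemma 2.2(b) gives the $\chi^2$ inequality in the proof of Theorem 3.1, with $\sigma^2=w\ell^2$. ∎

## 4. THE EFFICIENCY OF MINIMAX LINEAR RULES

For a bounded normal mean, the ratio $\rho_L/\rho$ never exceeds 1.25 (Donoho, Liu and MacGibbon [9]). Marchand and MacGibbon [15] computed this ratio numerically for various binomial triplets. Theorem 2.3 allows us to locate its supremum.

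Let $C_B$ be the supremum of $\rho_L/\rho$ over all triplets. Let $C_P$ be its supremum over all problems of estimating a Poisson mean in an interval $[c,d]$ under quadratic loss. Let $C_B^0$ and $C_P^0$ be the suprema restricted to $a=0$ and $c=0$.

**THEOREM 4.1.** $C_B=C_P$ and $C_B^0=C_P^0>1.4$.

**Proof.** Let a prior $G$ for $\pi$ have variance $s$, and put $\bar v=\int v\,dG$. The smallest integrated risk of a linear rule is $s\bar v/(s+\bar v)$, with $0/0=0$. The minimax theorem therefore gives
$$\rho_L=\max_G\ \frac{s\bar v}{s+\bar v}.\tag{4.1}$$
This depends on $G$ only through its first two moments $m_1,m_2$. So a maximizing prior can be taken on $\{0,t\}$, with $t=m_2/m_1\le1$.

In a binomial problem $\mathcal E$, restrict $\pi$ to $[0,t]$ and rescale. The result is $\mathcal E(n,w_0,w_1)$, with $w_0=v(0)/t^2$ and $w_1=v(t)/t^2$. These are not both zero, since $\rho_L>0$. For our two-point prior, $\bar v$ involves $v$ only at $0$ and $t$. By (4.1) and Theorem 2.3,
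$$\rho_L(\mathcal E)\le t^2\rho_L(\infty,w_0,w_1),\qquad \rho(\mathcal E)\ge t^2\rho(\infty,w_0,w_1).$$

If $w_0\ne w_1$, the right sides belong to a Poisson problem, and $c=0$ when $a=0$. If $w_0=w_1$, the second inequality still holds with $w_0-\varepsilon$ in place of $w_0$. We then let $\varepsilon\to0$, using the continuity of (4.1). Hence $C_B\le C_P$ and $C_B^0\le C_P^0$.

The reverse inequalities follow from Corollary 2.4(a), together with $\rho_L(n,v_0,v_1)\ge\rho_L(\infty,v_0,v_1)$. The bound 1.4 is verified in Section 6.6. ∎

## 5. DISCUSSION AND CONCLUSIONS

The two constants that govern linear rules in [15] also rank the full problems under quadratic loss. At fixed endpoint variances, more trials never hurt, so the Poisson or normal limit bounds the risks from below at every sample size. The normal problem also bounds them from above once its variance reaches $\kappa_+/n$. For short symmetric intervals the two normal bounds are close, and normal minimax risks can be used with the guarantee of Corollary 3.4. For series systems, the normal figure of 1.25 understates the possible cost of using a linear rule.

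One case of the order $\succeq$ between triplets is not fully settled, namely $n<n'$ with $0<a'<b'<1$. There Lemma 2.2(b) gives a necessary condition, and Theorem 3.1 gives a sufficient one through an intermediate normal problem. We do not know whether the $\chi^2$ condition is always sufficient, as it is in Theorem 3.1(b). We have not determined the value of $C_P$. Finally, our comparisons persist when both losses carry a common weight function of $\pi$. They do not apply directly to information-normalized loss, whose weight changes with the problem.

## 6. APPENDIX

### *6.1 Proof of Lemma 2.1*

Fix $\mu\in(0,1)$, and let $Q_k$ be the $k$th derivative of $L_\pi$ at $\pi=\mu$. It is a polynomial in $Z$. Differentiating (2.1) gives
$$E_\pi Q_k=c_k(n)\Big(\frac{\pi-\mu}{v(\mu)}\Big)^k,\qquad E_\mu Q_k^2=\frac{k!\,c_k(n)}{v(\mu)^k},\qquad E_\mu Q_jQ_k=0\quad(j\ne k).$$
By Taylor's formula, the statistic
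$$\sum_{k=0}^d \frac{f^{(k)}(\mu)\,v(\mu)^k}{k!\,c_k(n)}\,Q_k$$
is unbiased for $f$. By orthogonality, its variance at $\mu$ is given by (2.2). By completeness, it does not depend on $\mu$. Thus (2.2) holds on $(0,1)$, and on $[0,1]$ by continuity. ∎

### *6.2 Proof of Lemma 2.2*

(a) For $\varepsilon>0$, let $g(\mu)+\varepsilon T_\varepsilon$ match $g(\mu)+\varepsilon T'$. Comparing the risks at $\mu$ gives $E_\mu T_\varepsilon^2\le E'_\mu T'^2$. Comparing them at $\pi$, and dropping the term $\varepsilon^2E_\pi T_\varepsilon^2$, gives
$$\{g(\pi)-g(\mu)\}\{E_\pi T_\varepsilon-E'_\pi T'\}\ge-\tfrac\varepsilon2E'_\pi T'^2.$$
Let $T$ be a weak limit of $T_\varepsilon$ in $L^2(P_\mu)$ along a sequence $\varepsilon\to0$. Since $L_\pi\in L^2(P_\mu)$, we have $E_\pi T_\varepsilon\to E_\pi T$ for every $\pi$. Both assertions follow.

(b) Fix $\pi_1\ne\mu$ and abbreviate $\chi^2=\chi^2(\pi_1,\mu)$ and $\chi'^2=\chi'^2(\pi_1,\mu)$. Apply (a) with $g(\pi)=\pi$ and $T'=\operatorname{sgn}(\pi_1-\mu)(L'_{\pi_1}-1)$. The mean functions are continuous, so the sign condition forces $E_\mu T=E'_\mu T'=0$. It also gives $|E_{\pi_1}T|\ge\chi'^2$, while $E_\mu T^2\le\chi'^2$. The Cauchy–Schwarz inequality, as in Chapman and Robbins [8], now yields
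$$(\chi'^2)^2\le\big[E_\mu\{T(L_{\pi_1}-1)\}\big]^2\le\chi'^2\chi^2.$$
Thus $\chi'^2\le\chi^2$. Dividing by $(\pi_1-\mu)^2$ and letting $\pi_1\to\mu$ gives $v(\mu)\le v'(\mu)$. Continuity extends this to the endpoints. ∎

### *6.3 Convergence in Corollary 2.4(a)*

By symmetry assume $h=v_1-v_0\ge0$. From (1.2),
$$n\ell h=1-a-b,\qquad V(a)=n\ell^2v_0.$$
Let $\pi_n\to\pi$. If $h=0$, the interval shrinks to $1/2$ and the central limit theorem applies. If $h>0$, then $a<1/2$ and $\ell\le1/(nh)$. It follows that $a\to0$, $n\ell\to1/h$ and $na\to v_0/h^2$, so the Poisson limit theorem applies. In both cases the law of $Z$ under $\pi_n$ converges weakly to its law under $\pi$ in $\mathcal E(\infty,v_0,v_1)$.

The minimax rule of the limit problem is a posterior mean. It can thus be taken to be a bounded continuous function of $Z$, by interpolation in the Poisson case. The risk of this function in $\mathcal E(n,v_0,v_1)$ then converges uniformly in $\pi$ to its limit risk. Hence $\limsup_n\rho(n,v_0,v_1)\le\rho(\infty,v_0,v_1)$. Theorem 2.3 gives the opposite inequality. ∎

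### *6.4 Proofs of Theorem 2.6 and Corollary 2.7*

Assume (iii). Both sides are affine in $\pi$, so (iii) holds on $[0,1]$. By scaling, $E_\pi|c+kW|^p\le E'_\pi|c+kW'|^p$ for all real $c$ and $k$. Any estimator based on $n$ trials can be written $H(W_1',\dots,W_n')$, with $H$ symmetric and affine in each argument. Replace each $W'_j$ in turn by an independent copy $W_j$ of $W$, conditioning on the other arguments. No replacement increases $E_\pi|H-\pi|^p$. This proves (i), which contains (ii).

Assume (ii), and fix $\mu\in(0,1)$ and a real $c$. Let $\mu+\varepsilon\{c_\varepsilon+k_\varepsilon(W-\mu)\}$ match $\mu+\varepsilon(c+W'-\mu)$. The risks at $\mu$ give
$$E_\mu|c_\varepsilon+k_\varepsilon(W-\mu)|^p\le E'_\mu|c+W'-\mu|^p.\tag{6.1}$$
Thus $(c_\varepsilon,k_\varepsilon)$ is bounded, and has a limit $(c_0,k_0)$ along a sequence $\varepsilon\to0$. Expanding the risks at $\pi\ne\mu$ to first order in $\varepsilon$ gives
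$$(\pi-\mu)\{c_0-c+(k_0-1)(\pi-\mu)\}\ge0.$$
Hence $c_0=c$ and $k_0\ge1$.

The function $k\mapsto E_\mu|c+k(W-\mu)|^p$ is convex, with its minimum at 0 by Jensen's inequality. So (6.1) remains true with $(c,1)$ in place of $(c_\varepsilon,k_\varepsilon)$. As $c$ is arbitrary, letting $\mu\to0$ and $\mu\to1$ proves (iii). ∎

For Corollary 2.7, put $\psi_c(\theta)=E_\theta|c+B-\theta|^p$. Condition (iii) reads $\psi_c(\theta)\le\psi_c(\theta+t)$ for all $c$ and for $\theta\in\{a,b\}$. The stated property thus holds if and only if every $\psi_c$ is nondecreasing on $[0,\tau]$. With $y=c-\theta$,
$$\frac{\psi_c'(\theta)}p=\int_y^{y+1}\phi(u)\,du-\phi(y)-\theta\{\phi(y+1)-\phi(y)\}.$$
This is nonnegative for all $y$ exactly when $\theta\le\tau_p$.

The ratio in (2.4) is positive and continuous, and tends to $1/2$ as $|y|\to\infty$. Hence $\tau_p>0$. The ratio equals $1/p$ at $y=0$ and $1-1/p$ at $y=-1$. It is constant for $p=2$. For $p=4$ it equals $\frac12-\frac{2w}{12w^2+1}$ with $w=y+\frac12$, which gives $\tau_4$.

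Finally, the ratio is the fraction lying below the graph of $\phi$ of a rectangle with opposite corners on that graph. By homogeneity, all such rectangles are represented. Since $\phi$ is odd, the set of these fractions is invariant under $x\mapsto1-x$. Passing to $\phi^{-1}$, which corresponds to the exponent $p/(p-1)$, replaces each fraction $x$ by $1-x$. Therefore $\tau_p=\tau_{p/(p-1)}$. ∎

### *6.5 Proof of Lemma 3.2*

By translation and scaling, take $\mu=0$ and $\omega=1$. Put $M=(e^{r^2}-1)/r^2\ge1$. The variance in question is at most $s$, which settles the cases $s=0$ and $s\ge1$. Assume $0<s<1$.

Let $G$ be the prior, $E_0$ the expectation for $Y\sim N(0,1)$, and $L_\theta=\exp(\theta Y-\theta^2/2)$. Define
$$A=\int\theta(L_\theta-1)\,dG,\qquad D=\int(L_\theta-1-\log L_\theta)\,dG>0,\qquad \lambda=s/2.$$
Since $\int\theta\,dG=0$ and $\int\log L_\theta\,dG=-\lambda$, we have $\int\theta L_\theta\,dG=A$ and $\int L_\theta\,dG=1-\lambda+D$. Split $A$ as $(1-\lambda)A+\lambda A$ and apply the Cauchy–Schwarz inequality:
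$$\operatorname{Var}E(\theta\mid Y)=E_0\frac{A^2}{1-\lambda+D}\le(1-\lambda)E_0A^2+\lambda^2E_0\frac{A^2}{D}.\tag{6.2}$$

For the first term, $A^2\le s\int(L_\theta-1)^2dG$. Hence
$$E_0A^2\le s\int(e^{\theta^2}-1)\,dG\le s^2M.$$

For the second, we use an inequality familiar from the proof of Pinsker's inequality:
$$x-1-\log x\ge\frac{3(x-1)^2}{2(1+2x)},\qquad x>0.$$
It holds because the difference of the two sides vanishes at 1 and has derivative $(x-1)^3/\{x(1+2x)^2\}$. Combined with the Cauchy–Schwarz inequality, it gives
$$A^2\le\tfrac23\,D\int\theta^2(1+2L_\theta)\,dG.$$
As $E_0L_\theta=1$, we obtain $E_0(A^2/D)\le2s$.

Since $2s\lambda^2=s^2\lambda$, the right side of (6.2) is at most $s^2\{(1-\lambda)M+\lambda\}\le s^2M$. ∎

### *6.6 The Bound 1.4 in Theorem 4.1*

Let $N$ be Poisson with mean $\lambda\in[0,8]$. The prior on $\{0,8\}$ with mean 6 has variance 12. By (4.1), applied on the scale of $\lambda$, the linear minimax risk is at least $12\cdot6/18=4$.

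By (2.2), the estimator $1.35+N-N(N-1)/24$ has risk
$$R(\lambda)=\Big(1.35-\frac{\lambda^2}{24}\Big)^2+\lambda\Big(1-\frac\lambda{12}\Big)^2+\frac{\lambda^2}{288}.$$
Its second derivative is $-397/720+\lambda/24+\lambda^2/48$. So $R$ is concave on $[0,\lambda_0]$ and convex on $[\lambda_0,8]$, with $4<\lambda_0<5$.

We have $R(2.1)<2.805$ and $-0.002<R'(2.1)<0$. The tangent at 2.1 shows that $R<2.81$ on $[0,\lambda_0]$. Also $R(8)<2.845$. Hence $R<2.845$ on $[0,8]$, and $C_P^0\ge4/2.845>1.4$. ∎
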